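# Polylogarithmically many Newton steps for volume-typical linear and convex quadratic programs with an arbitrary matrix

Claude

*Autonomous unpublished manuscript*

## Motivation

Path-following methods are built from the pure Newton iteration

$$x_{k+1}=x_k-(f''(x_k))^{-1}f'(x_k). \tag{1}$$

On a self-concordant function it converges quadratically once the Newton decrement is below an absolute constant [14]. The note [11] asks for the size of the quadratic convergence region on several function classes, because a larger region allows the barrier weight to be changed faster.

The exact analysis of one Newton step [8] and the use of projective self-concordance [7] improve the constants. With $n$ inequality constraints, the weight is still multiplied by only $1-O(n^{-1/2})$ per step. The weighted barriers of [10] replace $n$ by the rank of the constraint matrix, up to logarithmic factors. The recent algorithm [17] reduces the weight by a constant factor, but needs a separate recentering procedure in place of a Newton step.

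Far fewer steps are observed in practice, and this has motivated probabilistic analyses. For models with a Gaussian constraint matrix [18], bounds of $O(\sqrt n\log n)$ iterations with high probability [20] and $O(n\log n)$ in expectation [4] have been given. See [19] for a survey that includes later corrections. Much longer steps were anticipated in [13] under the heuristic hypothesis that the scaled constraint space is random at every iteration. For arbitrary data, the total curvature of the central path has been bounded on average over the directions of the inequalities [6].

Here the matrix will not be random at all. We consider the following question.

*For a fixed but arbitrary constraint matrix, how far can the weight be changed without leaving the quadratic convergence region of (1), for most right-hand sides and cost vectors?*

Let $n\ge3$, let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $H\succeq0$. We study the program

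$$\min\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{2}$$

which is linear if $H=0$. Adding an element of $\operatorname{im}A^T$ to $c$ does not change the minimizers, so an *instance* is a point $(b,c)$ of the $n$-dimensional space $\mathbb R^m\times\ker A$. An *optimal pair* consists of vectors $x,s\ge0$ with $Ax=b$, $c+Hx-s\in\operatorname{im}A^T$ and $x^Ts=0$. For $\zeta>0$ put

$$\mathcal I_\zeta=\{(b,c)\mid \text{there is an optimal pair with }\|x+s\|_\infty\le\zeta\}.$$

This is the usual input class of infeasible interior-point methods [16]. It is compact and, as we shall see, has positive volume. Our results hold for **every** $A$ and $H$, with absolute constants.

- Given $\zeta$ and $\eta\in(0,\frac12]$, a deterministic path-following method solves all of $\mathcal I_\zeta$, except a fraction $\eta$ of its volume, exactly. It makes $O(\log^2(n/\eta)\log\log n)$ pure Newton steps and solves one further linear system (Theorem 0.9). With restarts, the average number of linear systems over $\mathcal I_\zeta$ is $O(\log^2n\log\log n)$.
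- The underlying local result is that, at a given point of the path, the weight can be multiplied by $1-\delta$ for all instances outside a fraction $16n^{5/2}e^{-\kappa/\delta}$ of $\mathcal I_\zeta$, where $\kappa>0$ is absolute (Theorem 0.6).
- As a by-product, a basis $B$ of $A$ can be sampled with probability approximately proportional to $(\det A_B)^2$ by solving polylogarithmically many linear systems. In particular, an almost uniform spanning tree can be sampled in nearly linear work and polylogarithmic depth (Corollary 0.12).

No condition number enters these bounds. The statements about (2) concern volume and give no worst-case bound. The fraction is measured in the class $\mathcal I_\zeta$ whose parameter is given to the method. We work in real arithmetic. The path is defined by a periodic substitute for the logarithmic barrier, and we make no claim about the ordinary central path.

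The proof has two parts. First, $\mathcal I_\zeta$ tiles the space of instances under a lattice, and our functions are compatible with this lattice. It follows that at every point of the path, conditionally on the Hessian, the third derivatives have independent random signs. Second, random signs yield a norm, lying between the maximum norm and a multiple of the Euclidean norm, in which the argument of Kantorovich [9] works far outside the Dikin ellipsoid.

Products, quotients and scalar functions of vectors are taken coordinate-wise, $\mathbf 1$ is the all-ones vector, and matrices carry the spectral norm. Since $\mathcal I_\zeta=\frac\zeta\pi\mathcal I_\pi$, we assume $\zeta=\pi$ and write $\mathcal I=\mathcal I_\pi$. Probabilities over instances refer to the uniform distribution on $\mathcal I$.

## A periodic family of self-concordant functions

We replace the central path equation $xs=\mu$ by $\tan x\tan s=\mu$.

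**Definition 0.1.** For $\mu\in(0,1]$ and $t\in\mathbb R$, let $\ell_\mu(t)$ be the modulus and $S_\mu(t)$ the continuous argument of $\sin t+i\mu\cos t$, normalized by $S_\mu(0)=\frac\pi2$. Let $\psi_\mu$ be a primitive of $-S_\mu/\mu$, and set

$$f_\mu(x)=\frac1\mu\Big(c^Tx+\frac12x^THx\Big)+\sum_{j=1}^n\psi_\mu(x_j).$$

We denote by $x(\mu)$ the minimizer of $f_\mu$ on $\{Ax=b\}$, and put $\|y\|_\mu=\|y/\ell_\mu(x(\mu))\|_2$.

The function $\ell_\mu$ is even, $\pi$-periodic and 1-Lipschitz, with values in $[\mu,1]$. Direct calculation gives

$$S_\mu'=-\frac{\mu}{\ell_\mu^2},\qquad \frac{\partial S_\mu(t)}{\partial\mu}=\frac{\sin t\cos t}{\ell_\mu(t)^2},\qquad S_\mu(t+\pi)=S_\mu(t)-\pi,\qquad S_\mu(-t)=\pi-S_\mu(t). \tag{3}$$

Thus $\psi_\mu''=\ell_\mu^{-2}\ge1$, and $x(\mu)$ exists and is unique. The inequality $|\ell_\mu'|\le1$ says that $\psi_\mu$, and hence $f_\mu$, is self-concordant. The function $f_1$ is quadratic.

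On $(0,\pi)$ we have $S_\mu(t)=\arctan(\mu\cot t)$. The graph of $S_\mu$ is a connected component of the symmetric set $\{\sin x\sin s=\mu\cos x\cos s\}$, and it meets the diagonal. Therefore $S_\mu$ is an involution. Differentiating $S_\mu(S_\mu(t))=t$ yields

$$\ell_\mu(t)\,\ell_\mu(S_\mu(t))=\mu. \tag{4}$$

A *Newton step* for $f_\mu$ from $x\in\mathbb R^n$ leads to the minimizer on $\{Ax=b\}$ of the second order Taylor polynomial of $f_\mu$ at $x$. For feasible $x$ this is iteration (1) on the affine space.

As $\mu\to0$, the graph of $S_\mu$ approaches the staircase

$$\Gamma=\bigcup_{k\in\mathbb Z}\big(C+k(\pi,-\pi)\big),\qquad C=(\{0\}\times[0,\pi])\cup([0,\pi]\times\{0\}).$$

Let $\Pi$ be the orthogonal projector onto $\ker A$, and define

$$\Phi(x,s)=(Ax,\ \Pi(s-Hx)).$$

Then $\mathcal I=\Phi(C^n)$, where $(x,s)\in C^n$ means that $(x_j,s_j)\in C$ for all $j$. We shall use the implication

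$$\Phi(x,s)=\Phi(x',s')\quad\Longrightarrow\quad (x-x')^T(s-s')=(x-x')^TH(x-x')\ge0. \tag{5}$$

It shows in particular that $y\mapsto\Phi(y,-y)$ is a linear isomorphism. Hence the points $g_k=\Phi(\pi k,-\pi k)$, $k\in\mathbb Z^n$, form a lattice of full rank. Let $\mathbb T$ be the quotient of the space of instances by this lattice. For $H=0$, a tiling of the following kind appears in [12].

**Lemma 0.2.** *The sets $\mathcal I+g_k$ tile the space of instances up to a null set. In particular, a uniform instance in $\mathcal I$ is uniform in $\mathbb T$.*

*Almost surely this instance has a unique optimal pair $(x^*,s^*)$ in $C^n$, and the entries of $x^*+s^*$ are independent and uniform on $(0,\pi)$. If $H=0$, the support of $x^*$ equals a given set $B$ of size $m$ with probability $(\det A_B)^2/\det(AA^T)$.*

*Proof.* The staircase $\Gamma$ is the graph of $-\partial\varphi$ for a convex piecewise linear function $\varphi$ of quadratic growth. For every instance, the function $c^Tx+\frac12x^THx+\sum_j\varphi(x_j)$ has a minimizer on $\{Ax=b\}$. Its optimality conditions show that $\Phi$ maps $\Gamma^n$ onto the space of instances.

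The set $\Gamma^n$ is a countable union of $n$-dimensional cubes, each a product of horizontal and vertical segments. Let $\mathcal N$ be the union of the images of their relative boundaries and of those cubes on which $\Phi$ is not injective. This is a null set.

Suppose that an instance outside $\mathcal N$ has preimages $(x,s),(x',s')\in\Gamma^n$. Since $\Gamma$ is non-increasing, all products $(x_j-x_j')(s_j-s_j')$ are non-positive. By (5) they all vanish. Thus $s_j'=s_j$ if $(x_j,s_j)$ is interior to a horizontal segment, and $x_j'=x_j$ if it is interior to a vertical one. The difference of the preimages is then parallel to the cube containing $(x,s)$ and lies in $\ker\Phi$, so it is zero.

The translates $C^n+(\pi k,-\pi k)$ cover $\Gamma^n$ and overlap only in boundaries of cubes. This proves the tiling and the uniqueness. Conditionally on its cube, $(x^*,s^*)$ is uniform in that cube, because $\Phi$ is linear. This gives the law of $x^*+s^*$.

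Finally, let $H=0$ and let the columns of $Z$ be an orthonormal basis of $\ker A$. On the cube with support $B$, the map $\Phi$ reads $(x_B,s_{\bar B})\mapsto(A_Bx_B,Z_{\bar B}^Ts_{\bar B})$, where $Z_{\bar B}$ consists of the rows outside $B$. It is singular unless $|B|=m$. In that case the identity for complementary minors of an orthogonal matrix gives $|\det Z_{\bar B}|=|\det A_B|/\sqrt{\det AA^T}$. The volume of the image is therefore proportional to $(\det A_B)^2$, and the Cauchy–Binet formula gives the normalization. □

The next lemma is the reason for choosing periodic functions.

**Lemma 0.3.** *Fix $\mu\in(0,1]$ and write $x(\mu)\equiv\sigma\xi\pmod\pi$ with $\sigma\in\{\pm1\}^n$ and $\xi\in[0,\frac\pi2]^n$. Then $\sigma$ is uniformly distributed and independent of $\xi$.*

*Proof.* We have $\mu f_\mu'(x)=c+Hx-S_\mu(x)$. Hence $x=x(\mu)$ if and only if

$$(b,c)=\Psi_\mu(x):=\Phi(x,S_\mu(x)).$$

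Thus $\Psi_\mu$ is a smooth bijection from $\mathbb R^n$ onto the space of instances. Its derivative

$$y\mapsto\big(Ay,\ -\Pi(Hy+\mu y/\ell_\mu(x)^2)\big)$$

is non-singular. By (3) we have $\Psi_\mu(x+\pi k)=\Psi_\mu(x)+g_k$, so $\Psi_\mu$ induces a diffeomorphism from $\mathbb R^n/\pi\mathbb Z^n$ to $\mathbb T$.

By Lemma 0.2, the representative of $x(\mu)$ in $(-\frac\pi2,\frac\pi2]^n$ has a density proportional to $|\det\Psi_\mu'(x)|$. This depends on $x$ only through $\ell_\mu(x)$, and so it is even in each coordinate separately. □

## A norm adapted to random signs

In local coordinates, a Newton step is composed of coordinate-wise products and of applications of a Euclidean contraction. A change of the weight perturbs all coordinates at once. The Euclidean norm charges a factor $\sqrt n$ for this perturbation, while the maximum norm may charge the same factor for the contraction. We construct a norm which avoids both losses.

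We use the following concentration inequality [5, Theorem 5.3]. Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $\sigma^j$ denote $\sigma$ with the $j$-th sign reversed. If a real function $g$ satisfies $\sum_j(g(\sigma^j)-g(\sigma))^2\le1$ for all $\sigma$, then

$$\mathbb P(|g-\mathbb Eg|>t)\le2e^{-t^2}. \tag{6}$$

**Lemma 0.4.** *Let $R$ be an $n\times n$ matrix with $\|R\|\le1$, let $a_1,\dots,a_5\in[-1,1]^n$, and let $\Lambda\ge4$. For uniform $\sigma\in\{\pm1\}^n$ put $R_\sigma=\operatorname{diag}(\sigma)R\operatorname{diag}(\sigma)$. With probability at least $1-16n^{5/2}e^{-\Lambda^2/16}$ there is a norm $N$ on $\mathbb R^n$ such that for all $u,v,i$*

$$\|u\|_\infty\le N(u)\le10\|u\|_2,\qquad N(uv)\le N(u)N(v),\qquad N(R_\sigma u)\le\Lambda N(u),\qquad N(a_i)\le40. \tag{7}$$

*Proof.* For a map $w:\{\pm1\}^n\to\mathbb R^n$, let $\nabla w(\sigma)$ be the matrix with entries $w_i(\sigma^j)-w_i(\sigma)$. Call $w$ *regular* if for all $\sigma$

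$$w(-\sigma)=-w(\sigma),\qquad\|w(\sigma)\|_\infty\le1,\qquad\|\nabla w(\sigma)\|\le1.$$

We first give three ways to produce regular maps. Two elementary facts are needed. The rows and columns of a matrix of norm at most 1 have Euclidean length at most 1. A matrix whose absolute row and column sums are at most $\beta$ has norm at most $\beta$.

(a) The map $\frac12\sigma a_i$ is regular, since its difference matrix is $-\operatorname{diag}(\sigma a_i)$.

(b) If $w,w'$ are regular, then so is $\frac15\sigma ww'$. Indeed, for $v=ww'$ we have

$$\nabla v=\operatorname{diag}(w)\nabla w'+\operatorname{diag}(w')\nabla w+\nabla w\circ\nabla w',$$

where $\circ$ is the entry-wise product. By the Cauchy–Schwarz inequality, the last matrix has absolute row and column sums at most 1. Thus $\|\nabla v\|\le3$. The matrix $\nabla(\sigma v)$ is the sum of $\operatorname{diag}(\sigma)\nabla v$ and the diagonal matrix with entries $-2\sigma_jv_j(\sigma^j)$, so its norm is at most 5. The other two conditions are clear.

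(c) Let $\chi$ be the odd function with $\chi'(t)=\min\{1,\max\{0,\frac32-|t|\}\}$. Then $|\chi|\le1$, the derivative $\chi'$ is 1-Lipschitz, and $\chi(t)=t$ for $|t|\le\frac12$. If $w$ is regular, then so is $\chi(2Rw/\Lambda)$. To see this, note that $v=Rw$ is odd and satisfies $\|\nabla v\|\le1$. Taylor's formula gives

$$\nabla\chi(2v/\Lambda)=\tfrac2\Lambda\operatorname{diag}(\chi'(2v/\Lambda))\nabla v+E,\qquad|E_{ij}|\le\tfrac2{\Lambda^2}(\nabla v)_{ij}^2.$$

The norm of this matrix is at most $\frac2\Lambda+\frac2{\Lambda^2}\le1$.

In (c), each coordinate of $v$ is odd and hence has mean zero. By (6),

$$\mathbb P\big(\chi(2Rw/\Lambda)\ne2Rw/\Lambda\big)\le\mathbb P\big(\|Rw\|_\infty>\Lambda/4\big)\le2ne^{-\Lambda^2/16}. \tag{8}$$

Now consider formal words $T$ built from the five letters $a_i$, a binary operation $*$, and a unary operation $\mathsf R$. Let $|T|$ be the number of letters and operations in $T$. Define the value of a word by

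$$[a_i]=\tfrac12a_i,\qquad[T*T']=\tfrac15[T][T'],\qquad[\mathsf RT]=\tfrac2\Lambda R_\sigma[T].$$

Rules (a)–(c) associate a regular map $w_T$ with each word. By induction, $w_T(\sigma)=\sigma[T]$ whenever every application of $\chi$ in the evaluation of $w_T(\sigma)$ acts as the identity.

Put $J=\lceil\frac12\log_2n\rceil$. In prefix notation a word is a string over seven symbols, so there are at most $8^J\le8n^{3/2}$ words with $|T|\le J$. By (8), outside an event of probability at most $16n^{5/2}e^{-\Lambda^2/16}$, all these words satisfy $\|[T]\|_\infty\le1$. Fix such a $\sigma$.

Let $\mathcal K$ be the convex hull of the Euclidean unit ball $\mathcal B$ and the vectors $\pm z_T$, where $z_T=2^{-|T|}[T]$ and $|T|\le J$. Then $\mathcal B\subset\mathcal K\subset[-1,1]^n$ and $a_i\in4\mathcal K$.

If $|T|+|T'|<J$, then $z_Tz_{T'}=10z_{T*T'}\in10\mathcal K$. Otherwise $\|z_Tz_{T'}\|_\infty\le2^{-J}\le n^{-1/2}$, and the product lies in $\mathcal B$. The product of an element of $\mathcal B$ with an element of $\mathcal K$ also lies in $\mathcal B$. By bilinearity, $\mathcal K\cdot\mathcal K\subset10\mathcal K$.

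If $|T|<J$, then $R_\sigma z_T=\Lambda z_{\mathsf RT}$. If $|T|=J$, then $z_T\in\mathcal B$, and $R_\sigma\mathcal B\subset\mathcal B$. Hence $R_\sigma\mathcal K\subset\Lambda\mathcal K$.

The norm with unit ball $\frac1{10}\mathcal K$ therefore satisfies (7). □

The norm $N$ is used only in the analysis and is never computed.

## Quadratic convergence region for the periodic functions

Fix $\mu$, and let $\sigma,\xi$ be as in Lemma 0.3. Put $\ell=\ell_\mu(\xi)$ and $D=\operatorname{diag}(\ell)$. We write the new weight as $\tau\mu$, and introduce local coordinates $u$ by

$$x=x(\mu)+\sigma\ell u.$$

Define

$$G(u,\tau)=\frac\ell\mu\big(S_\mu(\xi)-S_{\tau\mu}(\xi+\ell u)\big),\qquad W(u,\tau)=\frac{\tau\ell^2}{\ell_{\tau\mu}(\xi+\ell u)^2}.$$

The derivative of $G$ with respect to $u$ is $\operatorname{diag}(W)$. By (3) and the optimality of $x(\mu)$,

$$\tau\mu f_{\tau\mu}'(x)\equiv H(\sigma\ell u)+\frac{\mu}{\ell}\,\sigma G(u,\tau)\pmod{\operatorname{im}A^T}. \tag{9}$$

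Let $V=D^{-1}\ker A$. For $y\in\mathbb R^n$, let $Ry$ be the unique $v\in V$ with

$$(I+\mu^{-1}DHD)v-y\perp V.$$

Taking the scalar product with $v$ shows that $\|R\|\le1$. The matrix $R$ depends on the instance only through $\xi$.

Multiplying (9) by $D/\mu$, we see that $x=x(\tau\mu)$ if and only if $\sigma u\in V$ and $\mu^{-1}DHD(\sigma u)+\sigma G(u,\tau)\perp V$. Equivalently,

$$F(u):=u+R_\sigma\big(G(u,\tau)-u\big)=0. \tag{10}$$

The same calculation applies with $G$ replaced by its linearization. Hence the Newton step $u\mapsto u_+$ for $f_{\tau\mu}$ is characterized by

$$F(u)+F'(u)(u_+-u)=0,\qquad F'(u)v=v+R_\sigma\big((W(u,\tau)-\mathbf 1)v\big). \tag{11}$$

We shall apply Lemma 0.4 to the five vectors

$$\mathbf 1,\qquad\ell,\qquad\mu/\ell,\qquad a=(\sin\xi)/\ell,\qquad\gamma=\cos\xi. \tag{12}$$

They lie in $[0,1]^n$ and depend on the instance only through $\xi$.

**Lemma 0.5.** *There are absolute constants $r_0\in(0,\frac12]$ and $M\ge1$ with the following property. Let $N$ satisfy (7) for the vectors (12). If $N(u),N(u')\le r_0$ and $1-r_0\le\tau\le1$, then*

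$$N\big(W(u,\tau)-W(u',\tau)\big)\le MN(u-u'),$$

$$N\big(W(0,\tau)-\mathbf 1\big)\le M(1-\tau),\qquad N\big(G(0,\tau)\big)\le M(1-\tau).$$

*Proof.* By the addition formulas, $W=\tau/Y$ with $Y=p^2+\tau^2q^2$ and

$$p=a\cos(\ell u)+\gamma\,\frac{\sin(\ell u)}\ell,\qquad q=\frac\mu\ell\big(\gamma\cos(\ell u)-a\ell\sin(\ell u)\big).$$

Both $\cos(\ell u)$ and $\sin(\ell u)/\ell$ are everywhere convergent power series in $\ell$ and $u$. Thus $Y$ is an everywhere convergent power series, with fixed coefficients, in $u$, $\tau$ and the vectors (12). These vectors have norm at most 40 and $N$ is submultiplicative. Estimating term by term shows that $Y$ is Lipschitz in $(u,\tau)$ with respect to $N$ on $\{N(u)\le1,\ 0\le\tau\le1\}$, with an absolute constant.

Since $Y(0,1)=\mathbf 1$, we may choose $r_0$ so that $N(Y-\mathbf 1)\le\frac12$ on the range in the statement. There $Y^{-1}=\mathbf 1+\sum_{k\ge1}(\mathbf 1-Y)^k$ has norm at most 41. The identity $Y^{-1}-\tilde Y^{-1}=Y^{-1}\tilde Y^{-1}(\tilde Y-Y)$ shows that $W$ is Lipschitz in $(u,\tau)$ with an absolute constant. As $W(0,1)=\mathbf 1$, this gives the first two bounds.

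The third follows by integration from $G(0,1)=0$ and $\partial_\tau G(0,\tau)=-a\gamma/Y(0,\tau)$, which is a consequence of (3). □

**Theorem 0.6.** *There is an absolute constant $\kappa>0$ such that the following holds for all $A$ and $H$ as in (2), all $\mu\in(0,1]$, and all $\delta\in(0,1)$. With probability at least $1-16n^{5/2}e^{-\kappa/\delta}$ over a uniform instance in $\mathcal I$, for every $\mu'\in[(1-\delta)\mu,\mu]$ and every $x_0$ with $\|x_0-x(\mu)\|_\mu\le\sqrt\delta$, the Newton iterates for $f_{\mu'}$ satisfy*

$$\|x_k-x(\mu')\|_{\mu'}\le60\sqrt{n\delta}\,\left(\tfrac23\right)^{2^k},\qquad k\ge0. \tag{13}$$

*If each step is computed with an error of at most $\frac1{80}\sqrt{\delta/n}$ in the norm $\|\cdot\|_\mu$, then (13) holds on the same event with $\frac12\sqrt\delta$ added to the right-hand side.*

*Proof.* Set

$$c_1=\min\Big\{r_0,\frac1{8M}\Big\},\qquad r=30\sqrt\delta,\qquad\Lambda=\frac{c_1}r,\qquad\kappa=\Big(\frac{c_1}{120}\Big)^2.$$

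Then $\Lambda^2/16=\kappa/\delta$. If $\Lambda<4$, the probability bound is vacuous. We therefore assume $\Lambda\ge4$, which implies $\delta\le r\le r_0$.

Condition on $\xi$. By Lemmas 0.3 and 0.4, with the stated probability there is a norm $N$ satisfying (7) for the matrix $R$ and the vectors (12). The rest of the proof is deterministic. Put $\tau=\mu'/\mu$.

For $N(u)\le r$, Lemma 0.5 gives $N(W(u,\tau)-\mathbf 1)\le2Mr$. By (11), the operator $F'(u)-I$ then has $N$-norm at most $2M\Lambda r\le\frac14$. Moreover,

$$N(F(0))\le\Lambda M\delta\le\frac{\delta}{8r}\le\frac r4.$$

Hence $u\mapsto u-F(u)$ is a contraction of the ball $\{N(u)\le r/3\}$ into itself. By (10), its fixed point $u^*$ represents $x(\mu')$.

Let $N(u-u^*)\le\frac23r$, so that $N(u)\le r$. From (11) we obtain

$$u_+-u^*=F'(u)^{-1}R_\sigma\int_0^1\big(W(u,\tau)-W(u^*+t(u-u^*),\tau)\big)(u-u^*)\,dt.$$

Consequently

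$$N(u_+-u^*)\le\frac43\cdot\frac{\Lambda M}2\,N(u-u^*)^2\le\frac{N(u-u^*)^2}{8r}.$$

Let $u_k$ represent $x_k$, and put $E_k=N(u_k-u^*)/r$. Since $N(u_0)\le10\sqrt\delta=r/3$, we have $E_0\le\frac23$. As long as $E_k\le\frac23$, we have

$$E_{k+1}\le\tfrac18E_k^2+\varepsilon,$$

where $\varepsilon=0$ for exact steps and $\varepsilon=1/(240\sqrt n)$ for inexact steps. Induction gives both $E_k\le\frac23$ and $E_k\le(\frac23)^{2^k}+2\varepsilon$ for all $k$.

Finally, the entries of $W(u^*,\tau)/\tau$ are at most $\frac52$. Therefore

$$\|x_k-x(\mu')\|_{\mu'}=\big\|\sqrt{W(u^*,\tau)/\tau}\,(u_k-u^*)\big\|_2\le2\sqrt n\,rE_k,$$

which proves both claims. □

Thus $\delta$ may be of order $1/\log n$. The next statement shows that the resulting Newton decrements can be far larger than the constants of the classical theory.

**Lemma 0.7.** *Let $H=0$, and let $\rho$ be the Newton decrement of $f_{1-\delta}$ on $\{Ax=b\}$ at the point $x(1)$. Then $\mathbb E\rho^2\ge\delta^2(n-m)/8$.*

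*Proof.* For $\mu=1$ we have $\ell=\mathbf 1$, and $\xi$ is uniform on $[0,\frac\pi2]^n$ by the proof of Lemma 0.3. Put $\tau=1-\delta$. From $f_\tau''\preceq\tau^{-2}I$ and (9) we get $\rho\ge\|\Pi(\sigma G(0,\tau))\|_2$. By (3), $G(0,\tau)\ge\delta\sin\xi\cos\xi$. Averaging first over $\sigma$ and then over $\xi$ gives $\mathbb E\rho^2\ge\frac18\delta^2\operatorname{tr}\Pi$. □

## Path-following with long steps

We first show that a polynomially small weight reveals the support of the optimal solution, whatever the matrix.

**Lemma 0.8.** *Let $(x^*,s^*)$ be an optimal pair such that all entries of $x^*+s^*$ lie in $[t,\pi-t]$, where $t>0$. Let $B$ be the support of $x^*$. If $\sqrt\mu\le t/(16n)$ and $\|\tilde x-x(\mu)\|_\mu\le\frac12$, then*

$$B=\{j\mid\ell_\mu(\tilde x_j)>\sqrt\mu\},$$

*and $|\tilde x_j|\le\sqrt\mu$ for $j\notin B$.*

*Proof.* Put $x=x(\mu)$, $s=S_\mu(x)$ and $d_j=(x_j-x_j^*)(s_j-s_j^*)$.

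For $j\in B$ we have $s_j^*=0$, and $d_j$ can be positive only if $x_j$ lies between $x_j^*$ and $\frac\pi2$. In that case $d_j\le\mu y\cot y\le\mu$, where $y=\min\{x_j,\pi-x_j\}$. Since $S_\mu$ is an involution, exchanging $x$ and $s$ gives the same bound for $j\notin B$. By (5) we have $\sum_jd_j\ge0$. Hence $d_j>-n\mu$ for all $j$.

Let $\alpha=\arctan(4\sqrt\mu)$. Then $\alpha\le t/2$ and $\sin\alpha>2\sqrt\mu$. If $j\in B$ and $x_j\notin(\alpha,\pi-\alpha)$, then

$$d_j\le-\frac t2S_\mu(\alpha)=-\frac t2\arctan\frac{\sqrt\mu}4\le-\frac{t\sqrt\mu}{16}\le-n\mu,$$

which is a contradiction. Thus $\ell_\mu(x_j)\ge\sin x_j>2\sqrt\mu$ for $j\in B$.

In the same way $s_j\in(\alpha,\pi-\alpha)$ for $j\notin B$. For these indices (4) gives $\ell_\mu(x_j)<\frac12\sqrt\mu$, and also $|x_j|<S_\mu(\alpha)\le\frac14\sqrt\mu$.

Finally, $|\tilde x_j-x_j|\le\frac12\ell_\mu(x_j)$ for all $j$. Since $\ell_\mu$ is 1-Lipschitz, the ratio $\ell_\mu(\tilde x_j)/\ell_\mu(x_j)$ lies in $[\frac12,\frac32]$. Both claims follow. □

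For $\eta\in(0,\frac12]$ and a small absolute constant $c_0\le\frac14$, set

$$L=\log\frac n\eta,\qquad\delta=\frac{c_0}L,\qquad\mu_*=\Big(\frac\eta{32n^2}\Big)^2,\qquad k_*=\big\lceil\log_2\log_{3/2}(120\sqrt n)\big\rceil.$$

The method is as follows.

1. Set $\mu=1$. Compute $x=x(1)$ by one Newton step for the quadratic function $f_1$.
2. While $\mu>\mu_*$, replace $\mu$ by $(1-\delta)\mu$ and apply $k_*$ Newton steps for $f_\mu$ to $x$.
3. Set $B=\{j\mid\ell_\mu(x_j)>\sqrt\mu\}$. Return the solution $(\hat x,\hat s)$ of the linear system $\Phi(\hat x,\hat s)=(b,c)$, $\hat x_{\bar B}=0$, $\hat s_B=0$.

There is no damping and no line search. For $H=0$, each Newton step solves one system with a matrix of the form $AD^2A^T$, where $D$ is positive diagonal.

**Theorem 0.9.** *There is an absolute constant $c_0$ such that the following holds for every $A$ of full row rank, every $H\succeq0$, and every $\eta\in(0,\frac12]$. The method makes $O(\log^2(n/\eta)\log\log n)$ Newton steps. It returns an exact optimal pair of (2) for all instances in $\mathcal I$ outside a set of volume at most $\eta\operatorname{vol}\mathcal I$.*

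*This remains true if each Newton step is computed with a Euclidean error of at most $\frac{\mu_*}{80}\sqrt{\delta/n}$.*

*Proof.* We have $\log(1/\mu_*)\le8L$, so step 2 has at most $9L^2/c_0$ rounds. This gives the number of Newton steps.

The weights visited do not depend on the instance. Apply Theorem 0.6 at each weight from which a round starts. The total failure probability is at most

$$144\,c_0^{-1}L^2n^{5/2}e^{-\kappa L/c_0}\le144\,c_0^{-1}e^{(7/2-\kappa/c_0)L}\,\eta.$$

Since $L\ge1$, this is at most $\eta/2$ if $c_0$ is small enough.

Outside this event, the inequality $\|x-x(\mu)\|_\mu\le\sqrt\delta$ holds after step 1 and is preserved by every round. Indeed, $(\frac23)^{2^{k_*}}\le1/(120\sqrt n)$, so the right-hand side of (13) is at most $\frac12\sqrt\delta$. The permitted errors meet the tolerance of Theorem 0.6, because $\ell_\mu\ge\mu>\mu_*$ at the start of each round.

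Put $t=\eta/(2n)$. By Lemma 0.2, all entries of $x^*+s^*$ lie in $[t,\pi-t]$ except with probability at most $2nt/\pi<\eta/2$. Since $\sqrt{\mu_*}=t/(16n)$ and $\sqrt\delta\le\frac12$, Lemma 0.8 then shows that $B$ is the support of $x^*$. Outside the null set $\mathcal N$ from the proof of Lemma 0.2, the system in step 3 is non-singular, and its solution is $(x^*,s^*)$. □

**Corollary 0.10.** *For every $A$ and $H$ as above, a deterministic method returns an exact optimal pair for almost every instance in $\mathcal I$. It never returns a wrong answer, and on average over $\mathcal I$ it solves $O(\log^2n\log\log n)$ linear systems.*

*Proof.* Run the method with $\eta_i=n^{-2^i}$ for $i=0,1,\dots$, until the system in step 3 is non-singular and its solution is nonnegative. Such a solution is an optimal pair. Run $i$ costs $O(4^i\log^2n\log\log n)$ systems, and for $i\ge1$ it is reached with probability at most $\eta_{i-1}$. Summing over $i$ gives the bound. □

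Replacing the instance by its translate by $g_k$ shifts all Newton iterates by $\pi k$, as follows from (3). The set $B$ is unchanged. We may therefore use other fundamental domains of the lattice. One of them corresponds to programs with upper bounds, such as network flow problems with equal capacities.

**Corollary 0.11.** *Replace the constraint $x\ge0$ in (2) by $0\le x\le\pi\mathbf 1$. Replace $\mathcal I$ by the set of instances which have an optimal solution with reduced costs $s$ satisfying $\|s\|_\infty\le\frac\pi2$. Then Theorem 0.9 remains true, provided that step 3 fixes each $\hat x_j$, $j\notin B$, at whichever of $0,\pi$ is nearer to $x_j$.*

*Proof.* The new set of instances is $\Phi(\tilde C^n)$, where

$$\tilde C=(\{0\}\times[0,\tfrac\pi2])\cup([0,\pi]\times\{0\})\cup(\{\pi\}\times[-\tfrac\pi2,0]).$$

This is another period of $\Gamma$. By the proof of Lemma 0.2, the new set is also a fundamental domain. Translating its points into $\mathcal I$ by lattice vectors thus preserves the uniform distribution. The translation shifts the iterates and the optimal $x$ by the same element of $\pi\mathbb Z^n$. On the success event of Theorem 0.9, Lemma 0.8 therefore identifies $B$ and shows that the other coordinates are within $\sqrt\mu$ of their optimal values. □

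## Sampling bases and spanning trees

By Lemma 0.2, the optimal basis of a uniform linear program follows the determinantal distribution of $A$. An algorithm can generate such a program itself, up to a lattice translation. This gives a result with no distributional assumption on the input.

Determinantal distributions can be sampled approximately in polylogarithmic depth with polynomial work [2]. For spanning trees, samplers of polylogarithmic depth and polynomial work [1] and sequential samplers of nearly linear work [3] are known. The next result obtains polylogarithmic depth and nearly linear work together.

**Corollary 0.12.** *Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $\eta\in(0,\frac12]$. One can sample a set $B$ whose law is within total variation distance $\eta$ of*

$$\mathbb P(B)=\frac{(\det A_B)^2}{\det(AA^T)},\qquad|B|=m,$$

*by $O(\log^2(n/\eta)\log\log n)$ Newton steps. Each solves one system with a matrix $AD^2A^T$, where $D$ is diagonal with entries in $[\mu_*/2,1]$.*

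*In particular, for a connected unweighted graph with $n$ edges, the uniform distribution on spanning trees can be sampled within total variation distance $\eta$ using $n\log^{O(1)}(n/\eta)$ arithmetic operations in parallel depth $\log^{O(1)}(n/\eta)$.*

*Proof.* Let $H=0$. Draw $y$ uniformly from $[0,\pi]^n$, and take the instance $\Psi_1(y)=\Phi(y,\frac\pi2\mathbf 1-y)$. It is uniform in $\mathbb T$, and $x(1)=y$. In the computation we may use the cost vector $\frac\pi2\mathbf 1-y$ without projecting it.

Run step 2 and output the set $B$ of step 3. This set depends only on the class of the instance in $\mathbb T$. The first claim therefore follows from Lemma 0.2 and the proof of Theorem 0.9.

For a graph, let $A$ be its oriented incidence matrix with one row deleted. Then $(\det A_B)^2$ is 1 for spanning trees and 0 otherwise. The matrices $AD^2A^T$ are symmetric and diagonally dominant, with $O(n)$ non-zero entries. They and their inverses have norms polynomial in $n/\eta$. The randomized solver of [15] solves such a system to relative accuracy $\epsilon$ with work $n\log^{O(1)}(n/(\eta\epsilon))$ and depth $\log^{O(1)}(n/(\eta\epsilon))$. By repeating it and checking the residual, its failure probability can be made inverse polynomial in $n/\eta$.

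It remains to bound the accuracy needed. By (3), $t+S_\mu(t)\in[0,\pi]$ for all $t$ and $\mu$. By (5), the vectors $x(\mu)-x(1)$ and $S_\mu(x(\mu))-S_1(x(1))$ are orthogonal. Hence $\|x(\mu)-x(1)\|_2\le\pi\sqrt n$. On the success event, the proof of Theorem 0.6 keeps every iterate within distance 1 of the path in the maximum norm. All right-hand sides are thus polynomially bounded in $n/\eta$, and an inverse polynomial $\epsilon$ meets the tolerance of Theorem 0.9. Running the method with $\eta/2$ leaves room for the failures of the solver. □

The proof of Theorem 0.9 uses the uniform distribution on $\mathcal I$ to obtain the exact symmetry in Lemma 0.3. A distribution whose density is at most $K$ times the uniform one is covered by replacing $\eta$ with $\eta/K$. For distributions that are exponentially far from uniform, the argument gives no polylogarithmic bound.

**Problem 0.1.** *Let the support of $x^*$ be distributed as in Lemma 0.2, but let the entries of $x^*+s^*$ be independent with a fixed non-uniform density, for instance exponential. Do polylogarithmically many Newton steps still suffice for every matrix $A$?*
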